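\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\let\hat\widehat
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\cC{\mathcal{C}}
\newcommand\cE{\mathcal{E}}
\newcommand\cL{\mathcal{L}}
\newcommand\cV{\mathcal{V}}
\newcommand\eps{\varepsilon}
\newcommand\be{\mathbf{e}}
\title{The Mean Shift Walk Computes the Bayes Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean shift update is the expected step of a random walk on the data. Chen, Genovese and Wasserman used the absorption probabilities of this walk to measure connectivity between clusters, and compared their measure informally to a misclassification rate. We prove that the comparison becomes exact when the walk is absorbed on cluster cores. For sources of arbitrary shape, blurred by small isotropic noise of unknown profile, the absorption probabilities converge uniformly to the Bayes posterior. The connectivity then estimates the misclassification rate with vanishing \emph{relative} error, at a sample size whose exponent cannot be improved even with labels. For Laplace noise, and for no other, the posterior is exactly harmonic at every noise level. With absorption at single modes, as originally proposed, there is a sharp transition at $nh^2R^2\approx1$, where $h$ is the bandwidth and $R$ is the Bayes risk. We also show that the spectral embedding of the walk is asymptotically a linear image of the posterior, and attains the Bayes risk with the exact constant.
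\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent observations with locations $X_i\in\R^d$ and positive marks $Y_i$. Suppose that
\[
X_i=\xi_i+N_i,
\]
where the latent position $\xi_i$ lies in one of $k$ disjoint \emph{sources} $S_1,\ldots,S_k$, and the noise $N_i$ has density $q$ and is independent of $(\xi_i,Y_i)$. The sources may be points, filaments \cite{filament} or any other compact sets. Write $Z_i=j$ when $\xi_i\in S_j$, and put $\nu(B)=\E(Y1\{\xi\in B\})$. If $p$ is the density of $X$, the generalized density $f(x)=\E(Y\mid X=x)p(x)$ of \cite{CGW} is
\[
f=f_1+\cdots+f_k,\qquad f_j(x)=\int_{S_j}q(x-y)\,\nu(dy).
\]
The \emph{posterior} and the \emph{Bayes risk} are
\[
\eta_j=f_j/f,\qquad R=\int\big(f-\max_j f_j\big).
\]
When $Y\equiv1$, we have $\eta_j(x)=\PP(Z=j\mid X=x)$. In an image of overlapping galaxies, $\eta_j(x)$ is the share of the light at $x$ that comes from galaxy $j$.

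Chen, Genovese and Wasserman \cite{CGW,CGW2} assign points softly to clusters by the absorption probabilities $A_j$ of a random walk on the sample. They average these to get a connectivity $\Omega_{jl}$, which they interpret by analogy with a misclassification rate. The walk is not given the labels, the shapes of the sources or the noise law, so it is unclear whether $A_j$ is more than a score. This paper shows that it is a posterior probability. There are three main conclusions.
\begin{itemize}
\item[1.] With absorption on cluster cores, $A_j-\eta_j\to0$ uniformly as the noise becomes small, including in the thin layer where clusters overlap. The connectivity equals the misclassification rate up to $o_P(R)$ (Theorems \ref{thm::main} and \ref{thm::conn}). At a fixed noise level, we bound the discrepancy and determine when it vanishes (Theorems \ref{thm::beta} and \ref{thm::laplace}).
\item[2.] With absorption at modes, the soft assignment is calibrated when $nh^2R^2$ is small and collapses to a constant when it is large. The connectivity is too large in both cases (Theorem \ref{thm::modes}).
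\item[3.] The leading eigenvectors of the walk also give the posterior (Theorem \ref{thm::spectral}).
\end{itemize}

Absorption probabilities are the harmonic functions of label propagation \cite{ZGL}, and their large sample behavior has been studied for a fixed density. They degenerate when the targets are single points \cite{NSZ,CST}, as do hitting times \cite{LRH}. The closest work is that of Bonis and Oudot \cite{BO}. They predicted this failure for the method of \cite{CGW2}, introduced cores as a remedy, and proved convergence to the hitting probabilities of a diffusion. They did not relate this limit to the latent labels. For well separated nonparametric mixtures, \cite{SWY,GHH} show that most of a Laplacian embedding lies in orthogonal cones, and \cite{ACSW} bounds the risk of mode clustering. These results concern the bulk of each cluster and do not describe the overlap, where the errors occur. For Gaussian mixtures, a linear spectral method is known to attain the optimal error exponent, also in high dimension \cite{LZZ}. Our results are for fixed dimension, but give the exact constant for arbitrary shapes.

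\section{Methods}

\subsection{The Mean Shift Walk}

Let $K$ be the standard Gaussian density and let $\hat f_n(x)=(nh^d)^{-1}\sum_iY_iK((x-X_i)/h)$. The \emph{mean shift walk} $W_t$ of \cite{CGW} has transitions
\begin{equation}
\boxed{P(x,X_i)=\frac{Y_iK\left(\frac{x-X_i}{h}\right)}{\sum_{l=1}^nY_lK\left(\frac{x-X_l}{h}\right)}.}
\label{eq::walk}
\end{equation}
Its expected step $m(x)$ is the weighted mean shift vector. For small $h$, the walk approximates the diffusion with generator
\[
\cL=\Delta+2\nabla\log f\cdot\nabla .
\]
Reweighting the points by powers of $\hat f_n$ \cite{CL}, or changing the temperature in \cite{BO}, replaces the coefficient $2$ by another number $\beta$. We write $\cL_\beta$ for the resulting generator.

The coefficient $2$ is special. For every smooth $g>0$, direct differentiation gives
\begin{equation}
\cL\left(\frac gf\right)=\frac gf\left(\frac{\Delta g}{g}-\frac{\Delta f}{f}\right),
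\qquad\text{so that}\qquad
\cL\eta_j=\sum_l\eta_j\eta_l\left(\frac{\Delta f_j}{f_j}-\frac{\Delta f_l}{f_l}\right).
\label{eq::doob}
\end{equation}
The first formula is the classical Doob transform \cite{Doob}. Our starting point is that the second nearly vanishes. With small isotropic noise, $\Delta f_j/f_j$ depends essentially only on the distance to $S_j$, and two sources compete only where their distances are nearly equal. The posterior is therefore almost a martingale along the walk.

\subsection{Cores and Connectivity}

Let $\cC_1,\ldots,\cC_k$ be disjoint sets, called \emph{cores}, which may depend on the data. Let $A_j(x)$ be the probability that the walk started at $x$ visits $\cC_j$ before the other cores.

To form hard clusters, iterate $x\leftarrow x+m(x)$ from $X_i$ and take any limit point $x_\infty$. Put $i$ in $D_j$ if $j$ maximizes $A_j(x_\infty)$. This is weighted mode clustering with the modes grouped by core. For $j\ne l$, the connectivity is
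\begin{equation}
\Omega_{jl}=\frac12\left(\frac{\sum_{i\in D_j}Y_iA_l(X_i)}{\sum_{i\in D_j}Y_i}+\frac{\sum_{i\in D_l}Y_iA_j(X_i)}{\sum_{i\in D_l}Y_i}\right).
\label{eq::omega}
\end{equation}
Let $\Omega^*_{jl}$ be the same expression with every $A_j(X_i)$ replaced by $1\{Z_i=j\}$. This is the actual, unobserved misclassification rate between the two clusters.

\section{Statistical Analysis}

Let $B\oplus w$ be the set of points within distance $w$ of $B$. Put
\[
S=\bigcup_jS_j,\qquad r_j(x)=\mathrm{dist}(x,S_j),\qquad r=\min_jr_j,\qquad r_*=\tfrac12\min_{j\ne l}\mathrm{dist}(S_j,S_l).
\]
The abbreviation w.h.p.\ means with probability tending to one.

\textbf{General Assumptions.}
\begin{itemize}
\item[(A)] The law of $(\xi,Y)$ is fixed, $1/C_Y\le Y\le C_Y$ and $\E Y=1$. The support of $\xi$ is $S$, and $S_1,\ldots,S_k$ are disjoint nonempty compact sets with $k\ge2$.
\item[(C)] There are constants $0<\rho<\rho'<r_*$ such that w.h.p.\ $S_j\oplus\rho\subset\cC_j\subset S_j\oplus\rho'$ for all $j$.
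\end{itemize}
No convexity or smoothness is required of the sources. Condition (C) asks only for rough cores, and a construction is given in Section \ref{sec::small}.

\subsection{Calibration at a Fixed Noise Level}

We begin with a comparison that holds for general two-component mixtures. It involves no limit and no dependence on the dimension. For $|\theta|<1$, let $F_\theta$ be the distribution function of $\mathrm{Beta}(1-\theta,1+\theta)$, so that $F_0(u)=u$.

\begin{thm}
\label{thm::beta}
Let $\cC_1,\cC_2$ be disjoint closed sets with complement $D$, and let $f_1,f_2$ be positive and smooth near $\overline D$. Suppose that the diffusion with generator $\cL$ reaches $\cC_1\cup\cC_2$ almost surely, and let $A_1^\infty(x)$ be the probability that it reaches $\cC_1$ first. Suppose that $\eta_j\ge1-\iota>0$ on $\partial\cC_j$, and that on $D$
\[
\theta_-\Big|\nabla\log\frac{f_1}{f_2}\Big|^2\le\frac{\Delta f_1}{f_1}-\frac{\Delta f_2}{f_2}\le\theta_+\Big|\nabla\log\frac{f_1}{f_2}\Big|^2,\qquad |\theta_\pm|<1.
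\]
Then on $D$,
\[
F_{\theta_-}(\eta_1)-F_{\theta_-}(\iota)\le A_1^\infty\le F_{\theta_+}(\eta_1)/F_{\theta_+}(1-\iota).
\]
\end{thm}

{\sc Proof.}
We have $F_\theta''(u)/F_\theta'(u)=-\theta/(u(1-u))$ and $\nabla\eta_1=\eta_1\eta_2\nabla\log(f_1/f_2)$. By \eqref{eq::doob},
\[
\cL F_\theta(\eta_1)=F_\theta'(\eta_1)\,\eta_1\eta_2\left(\frac{\Delta f_1}{f_1}-\frac{\Delta f_2}{f_2}-\theta\Big|\nabla\log\frac{f_1}{f_2}\Big|^2\right).
\]
Along the stopped diffusion, $F_{\theta_+}(\eta_1)$ is thus a bounded supermartingale and $F_{\theta_-}(\eta_1)$ is a bounded submartingale. Optional stopping gives the two bounds. $\Box$

The \emph{Laplace density} on $\R^d$ has Fourier transform $\kappa^2/(\kappa^2+|\cdot|^2)$ for some $\kappa>0$. It is radially decreasing and solves $\Delta q=\kappa^2q$ away from the origin.

\begin{thm}
\label{thm::laplace}
Let $q$ be a fixed radial density that is positive and smooth away from the origin.
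\begin{itemize}
\item[(i)] The equation $\cL_\beta\eta_j=0$ holds outside $S$ for every model satisfying (A) if and only if $\beta=2$ and $q$ is a Laplace density.
\item[(ii)] Let $q$ be a Laplace density. Assume (A), (C), $h\to0$ and $nh^{d+2}/\log n\to\infty$. Then, uniformly on compact sets,
\[
|A_j-\eta_j|\le\iota+o_P(1),\qquad \iota=\max_l\sup_{S_l\oplus\rho'}(1-\eta_l).
\]
\end{itemize}
\end{thm}

Here $\eta_l=1$ where $f_l=\infty$. If $f\to\infty$ at $S$, as happens for point sources when $d\ge2$, then $\iota\to0$ as $\rho'\to0$. In that case the walk recovers the posterior however much the clusters overlap. The proof is in Appendix \ref{app::laplace}.

Small noise does not rescue other values of $\beta$. Between two point sources on the line with Laplace noise, $f\propto(\eta_1\eta_2)^{-1/2}$ and $\eta_1'\propto\eta_1\eta_2$. The scale function $\int f^{-\beta}$ is then, up to an affine map, the $\mathrm{Beta}(\beta/2,\beta/2)$ distribution function at $\eta_1$, for every $\beta>0$ and every noise level.

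\subsection{Calibration for an Unknown Noise Profile}
\label{sec::small}

We now let the noise level $\eps=\eps_n$ tend to zero.
\begin{itemize}
\item[(N)] The noise density is $q(z)=c_\eps e^{-U(|z|)/\eps}$. The fixed function $U$ is continuous on $[0,\infty)$ with $U(0)=0$, is $C^4$ with $U'>0$ on $(0,\infty)$, and satisfies $\int e^{-U(|z|)}dz<\infty$.
\item[(H)] We have $\eps\to0$, $h/\eps\to0$ and $\eps\log(nh^{d+2}/\log n)\to\gamma\in(0,\infty]$.
\end{itemize}
Condition (N) covers Gaussian noise, with $\eps=\sigma^2$, and all the S\'ersic profiles $U(w)=w^{\alpha}$, $\alpha>0$, of astronomy. With $U_*=U(r_*)$, the Bayes risk is $R=e^{-(U_*+o(1))/\eps}$. Thus $\gamma>U_*$ says that $nh^{d+2}/\log n$ exceeds $R^{-1-\delta}$ for some $\delta>0$.

Under these conditions, cores can be read from a level set. Suppose that the sources are connected and that $\eps\log(1/\lambda)$ has a limit in $(0,\min\{\gamma,U_*\})$. By Lemma \ref{lem::count}, the $k$ components of $\{\hat f_n\ge\lambda\}$ that contain the most sample points satisfy (C).

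Our rate is
\[
\zeta=\omega+\frac{h^2}{\eps^2},\qquad \omega=\inf_{0<w<r_*}\Big\{w+\eps\log\frac{e}{\inf_{y\in S}\nu(y\oplus w)}\Big\}.
\]
By compactness, $\eps\le\omega\to0$. If $\nu(y\oplus w)$ is bounded below by a multiple of a power of $w$, then $\omega=O(\eps\log(1/\eps))$.

\begin{thm}
\label{thm::main}
Assume (A), (C), (N) and (H).
\begin{itemize}
\item[(i)] For every $b_0$ with $U(b_0)<\gamma$, there is a constant $C$ such that w.h.p.
\[
\max_j\sup_{x\in S\oplus b_0}|A_j(x)-\eta_j(x)|\le C\zeta .
\]
\item[(ii)] If $\gamma>U_*$, then
\[
\frac1n\sum_{i=1}^n\sum_{j=1}^k|A_j(X_i)-\eta_j(X_i)|=O_P(\zeta R).
\]
\end{itemize}
\end{thm}

The factor $R$ in (ii) is essential. Even the hard Bayes labels are within $O_P(R)$ of the posterior on average, so only a bound of smaller order says anything about the overlap. The proof is in Appendix \ref{app::main}.

{\sc Proof Outline.}
By \eqref{eq::doob}, the drift of $\eta_j(W_t)$ is of order $\zeta$ per $\eps^2/h^2$ steps, and is confined to the times when the label is uncertain. We cut the sources into small cells and use geometric means of the posteriors of two cells as Lyapunov functions. They show that the label stays uncertain for only $O(\eps^2/h^2)$ steps, whatever the shapes of the sources. This gives (i), with an error that decays away from the overlap. We obtain (ii) by integrating that error across the narrowest gaps. $\Box$

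\subsection{Connectivity and Misclassification}

\begin{thm}
\label{thm::conn}
\begin{itemize}
\item[(i)] Assume (A), (C), (N) and (H) with $\gamma>U_*$. Then
\[
\Omega_{jl}=\Omega^*_{jl}+o_P(R)\quad(j\neq l),\qquad
\frac{\sum_{j<l}\Omega_{jl}}{\sum_{j<l}\Omega^*_{jl}}\overset{P}{\to}1,
\]
and $\frac1n\sum_iY_i1\{i\notin D_{Z_i}\}=(1+o_P(1))R$.
\item[(ii)] Assume (A), (N), $\eps\to0$ and $\limsup\eps\log n<U_*$. There is a second profile $\tilde U$ satisfying (N) such that no estimator $\hat R$ has $\hat R/R\overset P\to1$ under both profiles. This remains true if the labels $Z_i$ and the law of $(\xi,Y)$ are known.
\end{itemize}
\end{thm}

For two sources, (i) says that $\Omega_{12}/\Omega^*_{12}\to1$. With $h=\eps^2$, for example, this holds once $n\ge R^{-1-\delta}$, while (ii) applies when $n\le R^{-1+\delta}$. The proof is in Appendix \ref{app::conn}.

\section{Applications}

\subsection{Absorption at the Modes}

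The chain of \cite{CGW} has no cores. It adds the estimated modes as absorbing states, with imputed marks in $[1/C_Y,C_Y]$. We keep one mode $M_j$ per source and assume only that $r_j(M_j)\overset P\to0$. By Lemma \ref{lem::count}, the highest mode in each core has this property. Let $A_j^\circ$ be the resulting absorption probabilities, and let $\Omega^\circ_{jl}$ be \eqref{eq::omega} with $A^\circ$ in place of $A$.

\begin{thm}
\label{thm::modes}
Assume (A), (C), (N), (H) and that the sources are connected. Let $\eps\log(nh^2)\to\gamma'\in[\gamma,\infty]$.
\begin{itemize}
\item[(i)] If $\gamma'<2U_*$ and $U(b_0)<\gamma$, then w.h.p.\ $|A_j^\circ-\eta_j|\le C\zeta$ at all sample points in $S\oplus b_0$.
\item[(ii)] If $k=2$, $\gamma>U_*$ and $\gamma'<2U_*$, then $\Omega_{12}^\circ=nh^2R^{2+o_P(1)}$. In particular, $\Omega_{12}^\circ/R\overset P\to\infty$.
\item[(iii)] If $k=2$, $\gamma>U_*$ and $\gamma'>2U_*$, then $\frac1n\sum_i|A_1^\circ(X_i)-\bar A|\overset P\to0$ for a random constant $\bar A$, and $\Omega_{12}^\circ\overset P\to1/2$.
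\end{itemize}
\end{thm}

The original soft assignment is therefore correct over a wide range of sample sizes, and further data destroy it. The degeneracy anticipated in \cite{BO} begins at $nh^2=R^{-2+o(1)}$. The proof, in Appendix \ref{app::modes}, applies equally when the $M_j$ are sample points. That case is label propagation with one label per class.

\subsection{Spectral Clustering}

Put $c(X_i,X_l)=Y_iY_lK((X_i-X_l)/h)$ and $\deg_i=\sum_lc(X_i,X_l)$. Isolated points in the tails give \eqref{eq::walk} spurious eigenvalues near one. We remove them by the degree regularization of \cite{CCT}, and use the matrix
\[
\tilde P_{il}=c(X_i,X_l)/(\deg_i+1).
\]
Let $\cV$ be the span of its $k$ leading right eigenvectors. Let $x_j$ be the sample point in $\cC_j$ at which $\hat f_n$ is largest.

\begin{thm}
\label{thm::spectral}
Assume (A), (C), (N), (H) and that the sources are connected. Assume also that $\eps\log h\to0$ and $\gamma<\infty$. Then w.h.p.\ $\cV$ has a unique basis $v_1,\ldots,v_k$ with $v_j(x_l)=1\{j=l\}$. For $U(b_0)<\gamma$, w.h.p.
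\[
\max_j\max_{X_i\in S\oplus b_0}|v_j(X_i)-\eta_j(X_i)|\le C\zeta .
\]
If $\gamma>U_*$, the labels $\hat Z_i=\arg\max_jv_j(X_i)$ satisfy $\frac1n\sum_iY_i1\{\hat Z_i\ne Z_i\}=(1+o_P(1))R$.
\end{thm}

Using such coordinates of the embedding as soft memberships is the idea of Perron cluster analysis \cite{DW}. The theorem identifies them as posterior probabilities. The proof is in Appendix \ref{app::spectral}.

\section{Conclusion}

We have shown that the random walk behind mean shift is calibrated, and that its connectivity is a misclassification rate once modes are replaced by cores. The results have three main limitations. The sample results need a common isotropic noise law, and Theorem \ref{thm::beta} shows that unequal tails produce a Beta distortion. The error $o_P(R)$ does not resolve entries of $\Omega$ that are much smaller than $R$. Finally, we have not treated the boundary cases $\gamma=U_*$ and $\gamma'=2U_*$, or a growing dimension.

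\appendix

\section{Preliminary Lemmas}

Assume (A), (N) and (H). Constants $c,C>0$ do not depend on $n,\eps,h$ or $x$. A quantity is \emph{negligible} if it is $O(h^{-C}e^{C/\eps}e^{-c/h^2})$. Since $h=o(\eps)$, it is then smaller than every fixed power of $he^{-1/\eps}$. In particular, $h^{-d}K((x-x')/h)$ is negligible when $|x-x'|$ exceeds a positive constant.

Fix $b>0$ with $U(b)<\gamma$. Decreasing $\rho$ preserves (C), so we take $\rho<b$. Put
\[
s=h/\eps,\qquad T=\{\rho\le r\le b\},\qquad T'=T\oplus(\rho/2),\qquad L=\eps^2\cL,\qquad \hat L=2s^{-2}(P-I).
\]
For a Borel set $B\subset S$ with $\nu(B)>0$, let $f_B(x)=\int_Bq(x-y)\nu(dy)$, and let $r_B$ be the distance to the support of $\nu|_B$. If $y$ is a point of that support nearest to $x$, then for $w>0$,
\begin{equation}
c_\eps\,\nu\big(B\cap(y\oplus w)\big)\,e^{-U(r_B(x)+w)/\eps}\le f_B(x)\le c_\eps e^{-U(r_B(x))/\eps}.
\label{eq::two}
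\end{equation}
Condition (N) gives $\eps\log c_\eps\to0$. Hence
\begin{equation}
\eps\log f_B\to-U(r_B)\ \text{ locally uniformly},\qquad \PP(|N_1|\ge w)\le e^{-(U(w)-o(1))/\eps}.
\label{eq::ld}
\end{equation}
At most one $j$ has $r_j(x)<r_*$, so $R\le\PP(|N_1|\ge r_*)$. Integrating near the midpoint of a narrowest gap gives a matching lower bound. Thus $R=e^{-(U_*+o(1))/\eps}$. We also use $f/C_Y\le p\le C_Yf$ throughout.

Call a function $\varphi$ \emph{tame} if, on $T'$, it is positive and $|D^i\log\varphi|\le C\eps^{-i}$ for $1\le i\le4$. Products and real powers of tame functions are tame. Define
\[
a_B=\eps\nabla\log f_B,\qquad V_B=\eps^2\Delta f_B/f_B .
\]
We write $a_j,V_j$ when $B=S_j$, and $a,V$ when $B=S$.

\begin{lem}
\label{lem::V}
Each $f_B$ is tame. On $T'$, we have $V=U'(r)^2+o(1)$, $|a|^2\le V+O(\eps)$ and
\[
|V_j-V_l|\le C\omega\big(1+|\log(\eta_j/\eta_l)|\big).
\]
\end{lem}

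{\sc Proof.}
For $x\in T'$ and $y\in S$, the distance $|x-y|$ stays in a compact subset of $(0,\infty)$. There $U'\ge c$ and $|D^iq|\le C\eps^{-i}q$, which gives tameness. Let $\langle\cdot\rangle_B$ denote the average over $y\in B$ with law $q(x-y)\nu(dy)/f_B(x)$. Then
\begin{equation}
a_B=\Big\langle U'(|x-y|)\frac{y-x}{|y-x|}\Big\rangle_B,\qquad V_B=\big\langle U'(|x-y|)^2\big\rangle_B+O(\eps).
\label{eq::aV}
\end{equation}
In particular $|a|^2\le V+O(\eps)$. Since $\langle e^{U(|x-y|)/\eps}\rangle_{S_j}\le c_\eps/f_j$, Jensen's inequality and \eqref{eq::two} give
\[
U(r_j)\le\langle U(|x-y|)\rangle_{S_j}\le\eps\log(c_\eps/f_j)\le U(r_j)+C\omega.
\]
Using $U'\ge c$ and $|x-y|\ge r_j$, we obtain
\begin{equation}
\langle|x-y|-r_j\rangle_{S_j}\le C\omega,\qquad |r_j-r_l|\le C\omega+C\eps|\log(\eta_j/\eta_l)|.
\label{eq::conc}
\end{equation}
Thus $V_j=U'(r_j)^2+O(\omega)$, and the bound on $V_j-V_l$ follows. Finally, $V=\sum_j\eta_jV_j$, and $\eta_j\to0$ uniformly where $r_j-r$ exceeds a positive constant. $\Box$

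\begin{lem}
\label{lem::count}
Tile $\R^d$ by cubes $Q$ of side $h$, and let $n_Q$ be the number of sample points in $Q$. W.h.p., uniformly in $Q$ and $x\in Q$, both $n_Q/(nh^d)$ and $\hat f_n(x)$ equal $e^{-(U(r(x))+o(1))/\eps}$ if $r(x)\le b$, and are at most $e^{-(U(b)-o(1))/\eps}$ otherwise.
\end{lem}

{\sc Proof.}
The expected counts obey these bounds by \eqref{eq::two} and \eqref{eq::ld}. By (H), $nh^de^{-(U(b)+o(1))/\eps}\gg\log n$. Chernoff's bound therefore handles the $O(h^{-d})$ cubes that meet $\{r\le b\}$. For the others, use $\PP(n_Q\ge N)\le e^{2-N}\E n_Q$, valid for $N\ge\max\{1,e^2\E n_Q\}$, and sum over $Q$. The bounds on $\hat f_n$ follow by summing the kernel over cubes, since distant points contribute a negligible amount. $\Box$

The next lemma is the usual pointwise consistency of the graph Laplacian \cite{HAL}, with relative errors.

\begin{lem}
\label{lem::step}
Let $\varphi:\R^d\to[0,1]$ be nonrandom and tame, with $\varphi\ge e^{-C/\eps}$ on $T'$. W.h.p., uniformly on $T$,
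\[
\hat L\varphi=L\varphi+O(\zeta\varphi),\qquad m=\eps s^2\big(a+O(\zeta)\big).
\]
\end{lem}

{\sc Proof.}
Fix $x\in T$. We have $P\varphi(x)-\varphi(x)=J/\hat f_n(x)$, where
\[
J=\frac1n\sum_iY_ih^{-d}K\Big(\frac{X_i-x}{h}\Big)\big(\varphi(X_i)-\varphi(x)\big).
\]
Drop the negligible terms with $|X_i-x|>\rho/2$. For $|hz|\le\rho/2$, tameness gives
\[
f(x+hz)\le e^{Cs|z|}f(x),\qquad|\varphi(x+hz)-\varphi(x)|\le Cs|z|e^{Cs|z|}\varphi(x).
\]
Expand $f\varphi$ and $f$ to fourth order. The odd terms integrate to zero, so
\[
\E J=\tfrac12h^2\big(\Delta(f\varphi)-\varphi\Delta f\big)+O(s^4f\varphi)=\tfrac12s^2f\big(L\varphi+O(s^2\varphi)\big).
\]
The summands of $J$ are bounded by $Csh^{-d}\varphi$ and have second moment at most $Cs^2h^{-d}f\varphi^2$. Put $\vartheta^2=\log n/(nh^df(x))$. By (H) and $U(b)<\gamma$, we have $\vartheta/s\le e^{-c/\eps}\le C\zeta$. Bernstein's inequality gives $|J-\E J|\le Cs\vartheta f\varphi$, outside an event whose probability is any prescribed negative power of $n$.

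The same calculation gives $\hat f_n=f(1+O(s^2+\vartheta))$, and shows that the numerator $\hat f_nm$ equals $h^2\nabla f+O(hf(s^3+\vartheta))$. This proves both claims at $x$.

Finally, $h^{-1}+e^{1/\eps}\le n^C$. The three sums and their approximations thus have Lipschitz constants at most $n^C$, while the permitted errors are at least $n^{-C}$. A union bound over a net of polynomial size gives uniformity. $\Box$

Below, $\E_x$ and $\PP_x$ refer to the walk started at $x$, given the sample.

\begin{lem}
\label{lem::lyap}
W.h.p., the following hold for every $x\in T$ and every stopping time $\tau$ that is no later than the first exit from $T$.
\begin{itemize}
\item[(i)] $s^2\E_x\tau\le C/\eps$. For fixed $\delta>0$, the probability of a jump longer than $\delta$ by time $\tau$ is negligible.
\item[(ii)] For $r(x)\le w\le b$, the walk reaches $\{r>w\}$ by time $\tau$ with probability at most
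\[
\exp\big\{-\tfrac32\big(U(w)-U(r(x))-o(1)\big)/\eps\big\}.
\]
\item[(iii)] Let $\alpha\in\{1/4,3/4\}$ and $g=\eta_j^\alpha(1-\eta_j)^{1-\alpha}$. Then
\[
s^2\,\E_x\sum_{t<\tau}g(W_t)\le Cg(x)+e^{-c/\eps}.
\]
\end{itemize}
\end{lem}

{\sc Proof.}
{\bf Step 1.} Let $\lambda=\min_{T'}f$ and $H=\min\{1,(\lambda/f)^{3/2}\}$. By Lemma \ref{lem::V},
\[
LH=\big(-\tfrac32V+\tfrac34|a|^2\big)H\le-cH\quad\text{on }T.
\]
Lemma \ref{lem::step} gives $PH\le(1-cs^2)H$ on $T$. Hence $\PP_x(\tau>t)\le e^{C/\eps}(1-cs^2)^t$, which bounds $\E_x\tau$. A long jump has negligible probability at each step, so (i) follows. On $\{r>w\}$, we have $H\ge(\lambda e^{U(w)/\eps}/c_\eps)^{3/2}$. Optional stopping gives (ii).

{\bf Step 2.} Partition each source into finitely many Borel cells of diameter at most $\delta$, and discard those of measure zero. For cells $B\subset S_j$ and $B'\subset S\setminus S_j$, put $G_{BB'}=f_B^\alpha f_{B'}^{1-\alpha}/f$. By \eqref{eq::doob},
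\begin{equation}
\frac{LG_{BB'}}{G_{BB'}}=\alpha V_B+(1-\alpha)V_{B'}-V-\alpha(1-\alpha)|a_B-a_{B'}|^2.
\label{eq::G}
\end{equation}
Suppose that $r_B,r_{B'}\le r+\delta$ at a point $x\in T$. By \eqref{eq::aV}, each of $V_B,V_{B'},V$ equals $U'(r)^2+O(\delta)+o(1)$. Also $a_B=U'(r)(y-x)/r+O(\delta)$ for any $y\in B$, and likewise for $B'$. Therefore
\[
|a_B-a_{B'}|\ge2r_*U'(r)/r-O(\delta).
\]
The implied constants do not depend on $\delta$. Fix $\delta$ so small that \eqref{eq::G} is at most $-c$ at all such points. At the other points of $T$, \eqref{eq::ld} gives $G_{BB'}\le e^{-c/\eps}$, and \eqref{eq::G} is bounded.

Let $G$ be the sum of the $G_{BB'}$. The number of cells is fixed, so $g\le G\le Cg$. Applying Lemma \ref{lem::step} to each term gives $\hat LG\le-cG+Ce^{-c/\eps}$ on $T$. Now use Dynkin's formula,
\[
0\le\E_xG(W_\tau)=G(x)+\tfrac12s^2\,\E_x\sum_{t<\tau}\hat LG(W_t),
\]
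together with (i). This proves (iii). $\Box$

We also need the geometry of the narrowest gaps. Let $r_{(2)}$ be the second smallest of $r_1,\ldots,r_k$, so that $r_{(2)}\ge r_*$. Call $z$ a \emph{pass} if $r_{(2)}(z)=r_*$. The passes form a compact set, on which $r=r_*$. Two nearest points of a pass that lie in different sources are at least $2r_*$ apart, so they are antipodal. It follows that a pass has exactly two nearest points in $S$, say $z+r_*\be\in S_j$ and $z-r_*\be\in S_l$.

Put $\kappa_*=U'(r_*)$. By compactness, when $x$ is near $z$, all points of $S_j$ at nearly minimal distance from $x$ are near $z+r_*\be$, and similarly for $S_l$. Hence \eqref{eq::ld}, \eqref{eq::aV} and \eqref{eq::conc} show that for each $u>0$ there is a fixed neighborhood of $z$ on which, for small $\eps$,
\begin{equation}
|a_j-\kappa_*\be|\le u\kappa_*,\qquad|a_l+\kappa_*\be|\le u\kappa_*,\qquad f-f_j-f_l\le e^{-c/\eps}\min\{f_j,f_l\}.
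\label{eq::pass}
\end{equation}
Put $\psi=1-\max_j\eta_j$, so that $R=\int\psi f$.

\begin{lem}
\label{lem::pass}
For all small $\delta_0>0$ and each fixed $0<u<1/4$,
\[
\int_{|r-r_*|\le\delta_0}\psi^{3/4}f\le CR,\qquad\int_{\psi\ge1/2-u}f\le(Cu+o(1))R,
\]
where $C$ does not depend on $u$.
\end{lem}

{\sc Proof.}
Around each pass take an open cylinder with axis $\be$, half-length $w$ and radius $w/4$, on which \eqref{eq::pass} holds with tolerance $1/10$. We have $r_j\le r_l-w/2$ at height $w/2$, and the reverse at height $-w/2$. So each segment parallel to the axis has a point $x_0$ in its middle half at which $f_j=f_l$. Call this value $F$. At $x_0+\eps t\be$, \eqref{eq::pass} gives
\[
Fe^{-1.1\kappa_*|t|}\le\psi f\le CFe^{-0.9\kappa_*|t|},\qquad f\le CFe^{1.1\kappa_*|t|}.
\]
The integral of $\psi f$ along the segment is thus at least $c\eps F$. On the other hand,
\[
\psi^{3/4}f=(\psi f)^{3/4}f^{1/4}\le CFe^{-0.4\kappa_*|t|}
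\]
has integral at most $C\eps F$. Moreover $|\log(f_j/f_l)|\ge1.8\kappa_*|t|$, so $\psi\ge1/2-u$ forces $|t|\le Cu$. Integrating over the segments proves both bounds on the cylinder.

Finitely many cylinders cover the passes. Outside them, $r_{(2)}\ge r_*+\delta_1$ for some $\delta_1>0$. On the part of this region where $|r-r_*|\le\delta_0$,
\[
\eps\log(\psi^{3/4}f)\le-\tfrac34U(r_*+\delta_1)-\tfrac14U(r_*-\delta_0)+o(1)\le-U_*-c
\]
if $\delta_0$ is small. Also, the integral of $\psi f$ outside the cylinders is at most $\PP(|N_1|\ge r_*+\delta_1)=o(R)$. Since $f\le4\psi f$ where $\psi\ge1/4$, both remainders are $o(R)$. $\Box$

\section{Proof for Theorem \ref{thm::laplace}}
\label{app::laplace}

{\sc Proof.}
We use the notation above with $\eps=1$.

(i) For Laplace noise, every $V_j$ equals $\kappa^2$ outside $S$, so $\cL\eta_j=0$ by \eqref{eq::doob}. Conversely, take two point sources. Then
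\[
\frac{\cL_\beta\eta_1}{\eta_1\eta_2}=V_1-V_2+(\beta-2)\big(a_2+\eta_1(a_1-a_2)\big)\cdot(a_1-a_2).
\]
Changing the two masses moves $\eta_1(x)$ through $(0,1)$ and leaves $a_j(x)$ and $V_j(x)$ unchanged. So $(\beta-2)|a_1-a_2|^2=0$ for all positions of the sources. A radial density cannot have constant $\nabla\log q$, and therefore $\beta=2$. Then $V_1=V_2$ for all positions, which means that $\Delta q=\lambda q$ away from the origin for a constant $\lambda$. Nonzero radial solutions change sign if $\lambda<0$, and are not integrable if $\lambda=0$. If $\lambda>0$, the integrable ones are the multiples of the Laplace density.

(ii) Fix a large $b$. The functions $\eta_j$ and $H=\min\{1,(\min_{T'}f)/f\}$ are now fixed, and are smooth and positive on $T'$. The proof of Lemma \ref{lem::step} applies with $s=h$ and $\vartheta/s\to0$. Uniformly on $T$, it gives $\hat L\eta_j=o_P(1)$ and $\hat LH=-(\kappa^2+o_P(1))H$.

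Let $\tau$ be the first visit to a core or to $\{r>b\}$. As in Step 1 of Lemma \ref{lem::lyap}, w.h.p.\ $h^2\E_x\tau\le C$ and $\PP_x(r(W_\tau)>b)\le\sup_{|z|\ge b}q(z)/f(x)$. By Dynkin's formula, $\E_x\eta_j(W_\tau)=\eta_j(x)+o_P(1)$. Thus, uniformly on $S\oplus b$,
\[
|A_j(x)-\eta_j(x)|\le\iota+\sup_{|z|\ge b}q(z)/f(x)+o_P(1).
\]
Let $b\to\infty$. $\Box$

\section{Proof for Theorem \ref{thm::main}}
\label{app::main}

{\sc Proof.}
{\bf Step 1.} Choose $b>b_0$ with $U(b)<\gamma$. On $\cC_l$ we have $1-\eta_l\le e^{-c/\eps}$, by (C) and \eqref{eq::ld}. Let $x\in S\oplus b_0$ lie outside the cores, and let $\tau$ be the first visit to a core or to $\{r>b\}$. Lemma \ref{lem::lyap}(ii) gives
\[
|A_j(x)-\E_x\eta_j(W_\tau)|\le e^{-c/\eps}.
\]
Let $\alpha\in\{1/4,3/4\}$. By \eqref{eq::doob} and Lemma \ref{lem::V}, on $T$,
\[
|L\eta_j|\le C\omega\sum_{l\ne j}\eta_j\eta_l\big(1+|\log(\eta_j/\eta_l)|\big)\le C\omega\,\eta_j^\alpha(1-\eta_j)^{1-\alpha}.
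\]
Lemma \ref{lem::step} applies to both $\eta_j$ and $1-\eta_j$, so $|\hat L\eta_j-L\eta_j|\le C\zeta\min\{\eta_j,1-\eta_j\}$. Hence $|\hat L\eta_j|\le C\zeta\eta_j^\alpha(1-\eta_j)^{1-\alpha}$. Apply Dynkin's formula and Lemma \ref{lem::lyap}(iii), and take the better of the two values of $\alpha$. Since $\min\{\eta_j,1-\eta_j\}\le\psi$, we obtain $c_0>0$ such that w.h.p.
\begin{equation}
|A_j-\eta_j|\le C\zeta\psi^{3/4}+e^{-c_0/\eps}\quad\text{on }S\oplus b_0.
\label{eq::point}
\end{equation}
This proves (i).

{\bf Step 2.} For (ii), take $b_0>r_*$. Choose $\delta_0$ as in Lemma \ref{lem::pass}, so small that $r_*+\delta_0<b_0$ and $U(r_*-\delta_0)+c_0>U_*$. We bound $\sum_j|A_j-\eta_j|$ w.h.p.\ by a nonrandom function whose integral against $f$ is $O(\zeta R)$. Markov's inequality then finishes the proof. Note that $e^{-(U_*+c)/\eps}=o(\zeta R)$.

Where $|r-r_*|\le\delta_0$, use \eqref{eq::point} and Lemma \ref{lem::pass}. Where $r>r_*+\delta_0$, use the bound $2$ and the tail estimate in \eqref{eq::ld}.

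The remaining region is bounded, and there $r=r_l<r_*-\delta_0$ for some $l$. We have
\[
\sum_j|A_j-\eta_j|\le2(1-A_l)+2(1-\eta_l),\qquad(1-\eta_l)f\le c_\eps e^{-U(r_*+\delta_0)/\eps}.
\]
Fix $w\in(r_*-\delta_0,r_*)$. To be absorbed outside $\cC_l$, the walk must reach $\{r>w\}$ or make a jump of length at least $2(r_*-w)$. By Lemma \ref{lem::lyap}(i) and (ii),
\[
(1-A_l)f\le\exp\big\{-\big(\tfrac32U(w)-\tfrac12U(r_*-\delta_0)-o(1)\big)/\eps\big\}.
\]
This is at most $e^{-(U_*+c)/\eps}$ if $w$ is close to $r_*$. $\Box$

\section{Proof for Theorem \ref{thm::conn}}
\label{app::conn}

{\sc Proof.}
{\bf Step 1.} Fix $0<u<1/4$. We find $\delta>0$ such that w.h.p.
\begin{equation}
r(X_i)\le r_*+\delta\ \text{ and }\ \eta_j(X_i)\ge\tfrac12+u\quad\Longrightarrow\quad i\in D_j.
\label{eq::hard}
\end{equation}
Cover the passes by finitely many open sets on which \eqref{eq::pass} holds with tolerance $u/10$. Choose $\delta$ so that these sets cover $\{r_{(2)}\le r_*+3\delta\}$ and so that $b=r_*+3\delta$ has $U(b)<\gamma$.

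Gaussian mean shift does not decrease $\hat f_n$. Indeed, Jensen's inequality gives $\log\hat f_n(x+m)-\log\hat f_n(x)\ge|m|^2/(2h^2)$. By Lemma \ref{lem::count}, the iterates from $X_i$ therefore stay in $\{r\le r_*+2\delta\}$. There $\hat f_n\ge e^{-C/\eps}$, so distant points have negligible weight and all steps have length $o(1)$.

We check that a step from $x$ preserves the inequality $\eta_j\ge1/2+u$. If $r(x)<\rho$, then $r_j(x)<\rho$, and the next iterate has $\eta_j=1-o(1)$. Otherwise $x\in T$. The step has length $O(\eps s^2)$ by Lemma \ref{lem::step}, and changes $\eta_j$ by $o(1)$. So we may assume that $\eta_j(x)\le7/8$.

In this case, $r_j$ and some other $r_l$ are both $r+o(1)$. The step thus lies in one of the chosen open sets, and $S_j$ is one of the two sources of that pass. By \eqref{eq::pass},
\[
|a-\kappa_*(2\eta_j-1)\be|\le\kappa_*u/10+o(1),\qquad\eps\nabla\log\eta_j=(1-\eta_j)(a_j-a_l)+o(1).
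\]
Both $m(x)$ and the gradient of $\eta_j$ along the step make an angle less than $\pi/4$ with $\be$. Hence $\eta_j$ increases.

Every limit point therefore has $\eta_j\ge1/2+u$. By Theorem \ref{thm::main}(i), it has $A_j>1/2$, which proves \eqref{eq::hard}.

{\bf Step 2.} Let $\mathcal B_j$ be the region where $\eta_j$ is largest, with ties broken by index. For $j\ne l$, put $R_{jl}=\int_{\mathcal B_j}f_l$, so that $\sum_{j\ne l}R_{jl}=R$. By Lemma \ref{lem::pass} and \eqref{eq::ld}, the expected number of sample points not covered by \eqref{eq::hard} is at most $(Cu+o(1))nR$. Since $u$ is arbitrary, $D_j$ and $\{i:X_i\in\mathcal B_j\}$ differ in $o_P(nR)$ indices.

The sample means of $Y1\{X\in\mathcal B_j\}\eta_l(X)$ and of $Y1\{X\in\mathcal B_j,Z=l\}$ both have expectation $R_{jl}$. Their variances are $O(R/n)=o(R^2)$. With Theorem \ref{thm::main}(ii), this gives
\[
\frac1n\sum_{i\in D_j}Y_iA_l(X_i)=R_{jl}+o_P(R),\qquad\frac1n\sum_{i\in D_j}Y_i1\{Z_i=l\}=R_{jl}+o_P(R).
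\]
Also $\frac1n\sum_{i\in D_j}Y_i\overset P\to\nu(S_j)>0$. All the claims in (i) follow.

{\bf Step 3.} For (ii), choose $w<r_*$ with $U(w)>\limsup\eps\log n$, and put $\tilde U(t)=U(t)+(t-w)_+^5$. The two noise laws coincide when conditioned on $|N_1|\le w$. By \eqref{eq::ld}, each gives probability $o(1/n)$ to $|N_1|>w$. The total variation distance between the two laws of the labeled sample thus tends to zero. But $\tilde U(r_*)>U(r_*)$, so the ratio of the two Bayes risks tends to zero. No estimator can be ratio consistent for both. $\Box$

\section{Proof for Theorem \ref{thm::modes}}
\label{app::modes}

View the sample points and the $M_j$ as an electrical network \cite{LP}. Two vertices $x,x'$ with marks $Y,Y'$ have conductance $c(x,x')=YY'K((x-x')/h)$. The energy is $\cE(v)=\sum c(x,x')(v(x)-v(x'))^2$, summed over unordered pairs. The function $A_j^\circ$ minimizes $\cE(v)$ subject to $v(M_l)=1\{j=l\}$. Let $v_Q$ be the mean of $v$ over the sample points in a cube $Q$. The next lemma holds with or without the vertices $M_j$.

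\begin{lem}
\label{lem::net}
Fix $\delta>0$.
\begin{itemize}
\item[(i)] Let $\Gamma\subset S\oplus w$ be a fixed connected set, where $U(w)<\gamma$, and put $\Lambda=e^{(U(w)+\delta)/\eps}$. W.h.p., for every $v$ there is a constant $\bar v\in[\min v,\max v]$ such that
\begin{align}
\frac1n\sum_{X_i\in\Gamma}(v(X_i)-\bar v)^2+h^d\max_{Q\cap\Gamma\ne\emptyset}(v_Q-\bar v)^2&\le\frac{\Lambda^2\cE(v)}{n^2h^{d+2}},\label{eq::poin}\\
\max_{\text{vertices }x\in\Gamma}(v(x)-\bar v)^2&\le\frac{\Lambda\cE(v)}{nh^d}.\label{eq::osc}
\end{align}
\item[(ii)] There are fixed functions $0\le\chi_j\le1$, equal to $1$ near $S_j$ and to $0$ where $r_j\ge r_*$, such that w.h.p.\ $\cE(\chi_j)\le n^2h^{d+2}e^{-(2U_*-\delta)/\eps}$.
\end{itemize}
\end{lem}

{\sc Proof.}
(i) Group the cubes into closed cubical blocks whose side is close to a small constant, and keep the blocks that meet $\Gamma$. There are boundedly many, and they are connected through faces. Let $n_*$ be the smallest count $n_Q$ in these blocks. By Lemma \ref{lem::count}, if the blocks are small enough, then
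\[
n_*\ge nh^de^{-(U(w)+\delta/2)/\eps},\qquad h^2n_*\to\infty,\qquad\max_Qn_Q\le nh^de^{o(1)/\eps}.
\]
Vertices in the same or adjacent cubes have conductance at least $c$. Apply the Poincar\'e inequality for a box in $\mathbb Z^d$ to each union of two adjacent blocks, and chain these boxes together. With $\bar v$ the average of the $v_Q$, this gives
\[
\sum_Q(v_Q-\bar v)^2\le Ch^{-2}\sum_{Q\sim Q'}(v_Q-v_{Q'})^2\le\frac{C\cE(v)}{h^2n_*^2}.
\]
The last step is Jensen's inequality, which also gives $\sum_Q\sum_{x\in Q}(v(x)-v_Q)^2\le C\cE(v)/n_*$. Combining the two bounds proves \eqref{eq::poin} and \eqref{eq::osc}.

(ii) Let $\chi_j$ decrease linearly in $r_j$ from $1$ at $r_*-\delta'$ to $0$ at $r_*$. Pairs at distance more than $\delta'$ have negligible conductance. Any other pair on which $\chi_j$ differs lies in a bounded region where $r\ge r_*-2\delta'$. The expected energy of these pairs is at most $Cn^2h^{d+2}\sup_{r\ge r_*-2\delta'}p^2$. Take $\delta'$ small and apply Markov's inequality. $\Box$

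{\sc Proof of Theorem \ref{thm::modes}.}
Let $A_j$ refer to the cores $S_j\oplus\rho$, with $\rho$ small. Write $\lesssim$ for an inequality that holds w.h.p.\ up to a factor $e^{\delta/\eps}$, where $\delta$ can be made arbitrarily small by decreasing $\rho$.

{\bf Step 1.} Let $\gamma'<2U_*$. We have $\cE(A_j^\circ)\le\cE(\chi_j)\lesssim n^2h^{d+2}R^2$. Apply \eqref{eq::osc} on the connected set $S_l\oplus\rho$, which contains $M_l$. On its vertices,
\[
\big(A_j^\circ-1\{j=l\}\big)^2\lesssim nh^2R^2\le e^{-c/\eps}.
\]
The chains with and without the $M_l$ can be coupled until they reach a core or $\{r>b\}$, apart from a jump of negligible probability. By the Markov property and Lemma \ref{lem::lyap}(ii), $|A_j^\circ-A_j|\le e^{-c/\eps}$ at the sample points of $S\oplus b_0$. Theorem \ref{thm::main}(i) now gives (i).

{\bf Step 2.} For (ii), put $v=A_2^\circ$. Note that $nh^2R\ge nh^{d+2}R\ge e^{c/\eps}$. The current carried by $v$ equals $\cE(v)$. By reciprocity, $v(x)/\cE(v)$ is the voltage at $M_2$ when a unit current flows from $x$ to the grounded vertex $M_1$. By the maximum principle, this is at most the effective resistance between $x$ and $M_1$. For $x\in S_1\oplus\rho$, \eqref{eq::osc} bounds that resistance by $4\Lambda/(nh^d)$. Thus $v\lesssim nh^2R^2$ on $S_1\oplus\rho$, and likewise $1-v\lesssim nh^2R^2$ on $S_2\oplus\rho$.

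Take $b>r_*$. By Lemma \ref{lem::lyap}(ii) and \eqref{eq::ld}, the probability of reaching $\{r>b\}$ before the cores has sample mean $o_P(R)$. The coupling and Step 2 of Appendix \ref{app::conn} therefore give $\Omega_{12}^\circ\lesssim nh^2R^2+R\lesssim nh^2R^2$.

For the lower bound, note that $S\oplus r_*$ is connected, and that $v$ is near $0$ and near $1$ on positive fractions of the sample. So \eqref{eq::poin} gives $\cE(v)\gtrsim n^2h^{d+2}R^2$. On the other hand, $\cE(v)=\sum_xc(M_1,x)v(x)$. By Lemma \ref{lem::count}, some cube meeting $S_1\oplus\rho$ must then have $v_Q\gtrsim nh^2R^2$.

By \eqref{eq::poin} on $S_1\oplus\rho$, this $v_Q$ differs from the sample mean of $v$ on $S_1\oplus\rho$ by $\lesssim Rh^{-d/2}$. This is exponentially smaller than $nh^2R^2$. By \eqref{eq::hard}, all sample points of $S_1\oplus\rho$ belong to $D_1$. Hence $\Omega_{12}^\circ\gtrsim nh^2R^2$, which proves (ii).

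{\bf Step 3.} Let $\gamma'>2U_*$. Comparing $A_1^\circ$ with the indicator of $M_1$ gives $\cE(A_1^\circ)\le nh^de^{o(1)/\eps}$. By \eqref{eq::poin} with $\Gamma=S\oplus r_*$ and small $\delta$,
\[
\frac1n\sum_{X_i\in\Gamma}(A_1^\circ(X_i)-\bar A)^2\le\frac{e^{(2U_*+3\delta)/\eps}}{nh^2}\to0.
\]
Only $o_P(n)$ points lie outside $\Gamma$, and each of $D_1,D_2$ contains a positive fraction of the sample. Thus $\Omega_{12}^\circ=\frac12\big((1-\bar A)+\bar A\big)+o_P(1)$. $\Box$

\section{Proof for Theorem \ref{thm::spectral}}
\label{app::spectral}

{\sc Proof.}
Here $n=e^{(\gamma+o(1))/\eps}$, and all powers of $h$ and $\eps$ are $e^{o(1)/\eps}$. Put $\mu=\min\{2U_*,\gamma\}$. Choose $b>b_0$ with $\gamma-\mu/8<U(b)<\gamma$, and a small $\rho$ with $U(2\rho)<\mu/20$. Let $A_j$ refer to the cores $S_j\oplus\rho$. By Lemma \ref{lem::count}, w.h.p.\ $x_j\in S_j\oplus\rho$.

{\bf Step 1.} The matrix $\tilde P$ is self-adjoint for the norm $\|v\|^2=\sum_i(\deg_i+1)v(X_i)^2$. The quadratic form of $I-\tilde P$ is $\cE(v)+\sum_iv(X_i)^2$. By Lemma \ref{lem::count},
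\begin{equation}
\|v\|^2\le n^2e^{o(1)/\eps}\|v\|_\infty^2,\qquad \|v\|^2\ge n^2e^{-o(1)/\eps}\ \text{ if }|v|\ge\tfrac14\text{ on some core}.
\label{eq::norm}
\end{equation}
The second bound holds because a positive fraction of the sample lies within $o(1)$ of each source. The $\chi_j$ of Lemma \ref{lem::net} have disjoint supports. By the min-max principle, the $k$ leading eigenvalues therefore lie in $[1-e^{-0.9\mu/\eps},1]$.

{\bf Step 2.} Suppose that $\|v\|_\infty=1$ and $\|v-\tilde Pv\|_\infty\le e^{-\mu/(2\eps)}$. We show that $v$ varies by $O(e^{-c/\eps})$ on each core, and that
\begin{equation}
\max_j|v(x_j)|\ge\tfrac12,\qquad v=\sum_jv(x_j)A_j+O(e^{-c/\eps})\ \text{ at the sample points of }S\oplus b_0.
\label{eq::rep}
\end{equation}
We have $\cE(v)\le n^2e^{-(\mu/2-o(1))/\eps}$. By \eqref{eq::poin} on $S_j\oplus2\rho$, there is a constant $\bar v_j$ with
\[
\frac1n\sum_{X_i\in S_j\oplus2\rho}|v(X_i)-\bar v_j|\le e^{-\mu/(6\eps)}.
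\]
A row of $\tilde P$ indexed by a point of $S_j\oplus\rho$ has entries at most $n^{-1}e^{\mu/(20\eps)}$. It gives mass $1-O(e^{-c/\eps})$ to $S_j\oplus2\rho$. So $\tilde Pv$, and hence $v$, equals $\bar v_j+O(e^{-c/\eps})$ on the core.

The matrix $\tilde P$ describes the mean shift walk killed at $X_i$ with probability $1/(\deg_i+1)$. On $\{r>b\}$, this probability is at least $\frac12e^{-\mu/(8\eps)}$ by Lemma \ref{lem::count}. The expected number of visits to that set is thus at most $2e^{\mu/(8\eps)}$. Each stay in $T$ has expected length $e^{o(1)/\eps}$ by Lemma \ref{lem::lyap}(i). From any sample point, the walk is therefore killed or reaches a core in expected time at most $e^{\mu/(4\eps)}$.

By Dynkin's formula, $v(X_i)$ is within $e^{-\mu/(4\eps)}$ of the expected value of $v$ at that time, where killing counts as zero. This gives the first part of \eqref{eq::rep}. On $T$, the killing probability is at most $e^{-c/\eps}$. By Lemma \ref{lem::lyap}(i) and (ii), a walk started in $S\oplus b_0$ reaches a core alive with probability $1-O(e^{-c/\eps})$. This gives the second part.

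{\bf Step 3.} Take $k$ orthogonal leading eigenvectors, each with supremum norm one. Step 2 applies to them, so they satisfy the lower bound in \eqref{eq::norm}. Any $v\in\cV$ with $\|v\|_\infty=1$ then has coefficients at most $e^{o(1)/\eps}$ in this basis. By Step 1, it too satisfies the hypothesis of Step 2.

It follows that $v\mapsto(v(x_1),\ldots,v(x_k))$ is a bijection from $\cV$ to $\R^k$, whose inverse has norm at most $2$ for the supremum norms. So the basis $v_j$ exists and is unique, and \eqref{eq::rep} gives $v_j=A_j+O(e^{-c/\eps})$ at the sample points of $S\oplus b_0$. Theorem \ref{thm::main}(i) gives the uniform bound.

If $\gamma>U_*$, take $b_0>r_*$. The uniform bound implies \eqref{eq::hard} for the clusters $\{i:\hat Z_i=j\}$. Step 2 of Appendix \ref{app::conn} then gives the misclassification rate. $\Box$

\end{document}
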